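# THE SQUARE-ROOT SPEEDUP OF HSS-TYPE SPLITTING ITERATIONS FOR STRONGLY CONVEX SADDLE-POINT PROBLEMS WITH DUAL QUADRATIC GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We analyze a splitting iteration for convex–concave saddle-point problems with bilinear coupling. It contains the Hermitian/skew-Hermitian splitting (HSS), Douglas–Rachford and Chambolle–Pock methods. The primal function is assumed strongly convex, and the dual function is assumed to grow quadratically away from its minimizers. Neither has to be quadratic or smooth. Let $\kappa$ be the resulting condition number. We prove that for a fixed relaxation factor in $[1,2)$ and a suitable constant shift, the iteration halves the error in $O(1+\sqrt\kappa)$ steps, without added momentum, averaging or restarts. This order is optimal. For this shift and all smaller ones we determine the number of steps, up to a constant factor, for each individual problem. For the undamped HSS iteration, with full-rank equality constraints and a Lipschitz gradient, we show that the rate $1-O(h^{1/2})$ known for the Poisson equation persists for nonlinear problems with rough coefficients. Inexact inner solves are also treated.

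*AMS subject classification:* 65F10, 65K10, 65N22, 90C25.

*Key words:* HSS iteration, Douglas–Rachford splitting, saddle-point problems, quadratic growth, rates of convergence.

## 1 Introduction.

We are concerned with saddle-point problems of the form

$$
0\in\partial F(u)+B^Tp,\qquad 0\in\partial G(p)-Bu. \tag{1.1}
$$

Here $B\in\mathbb R^{m\times n}$, the functions $F$ and $G$ are closed, proper and convex, and $F$ is strongly convex with constant $\mu>0$. We assume that a solution exists. The choice $F(u)=\frac12u^TAu-f^Tu$, $G(p)=g^Tp$ gives the usual linear saddle-point system. Other choices give nonlinear diffusion, obstacle problems and quadratic programs.

Let

$$
\mathcal L(u,p)=F(u)+p^TBu-G(p),\qquad D(p)=-\inf_u\mathcal L(u,p).
$$

The solution set of (1.1) is $\{u_\star\}\times P_\star$, where $P_\star$ is the set on which $D$ takes its minimum $D_\star$. Fix a symmetric positive definite matrix $Q\succeq BB^T$, and measure dual distances in the norm $|p|_Q=(p^TQp)^{1/2}$. We say that $D$ has *quadratic growth* with constant $\sigma>0$ and radius $\delta\in(0,\infty]$ if

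$$
D(p)-D_\star\ge\frac\sigma2\operatorname{dist}_Q(p,P_\star)^2
\quad\text{whenever }\operatorname{dist}_Q(p,P_\star)\le\delta, \tag{1.2}
$$

and we put $\kappa=1/(\mu\sigma)$. For a linear system with $B$ of full rank, $\sigma$ is the smallest eigenvalue of $Q^{-1}BA^{-1}B^T$. If $F$ and $G$ are piecewise linear-quadratic, then (1.2) holds for every finite $\delta$, with $\sigma$ depending on $\delta$ [18].

The HSS iteration [2] was applied to linear saddle-point systems in [4]. For the Poisson equation in div-grad form, Benzi, Gander and Golub [3] found by Fourier analysis that the best shift $\alpha$ is large and gives the rate $1-O(h^{1/2})$. In the main case of their analysis the error oscillates, and all frequencies decay equally fast. A related square-root gain is known for a quadratic consensus problem [12]. We ask whether this gain needs constant coefficients, or even linearity.

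For nonlinear problems, splitting methods of this kind go back to [19]. Square-root rates are known when $G$ is strongly convex too [7, 13], and when $B=Q=I$ and $F$ is smooth [14]. Under growth conditions alone, the bounds known to us for the unmodified iterations are of order $\kappa$; see [11, 26]. The order $\sqrt\kappa$ has been reached by changing the algorithm, through restarts [1, 11, 20], inner Chebyshev loops [23] or new accelerated schemes [17]. Without strong convexity, the unmodified iteration does lose a square [1].

In this paper we show that strong convexity of $F$ is enough. With $\alpha=\sqrt{\mu/\sigma}$ and a fixed relaxation factor in $[1,2)$, the iteration halves the error in $O(1+\sqrt\kappa)$ steps, from every initial guess within the radius of (1.2). In particular, the ordinary Douglas–Rachford method minimizes the sum of a smooth and a nonsmooth convex function at the optimal rate whenever the sum has quadratic growth. The analogous statement for monotone operators is false.

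Section 2 describes the iteration and Section 3 contains the main results. Section 4 treats the undamped HSS iteration and inexact solves.

## 2 The splitting iteration.

Let $\alpha>0$ and $\lambda\in[1,2]$. Given $x_\ell=(u_\ell,p_\ell)$, compute

$$
\begin{cases}
v_\ell=(\alpha I+\partial F)^{-1}(\alpha u_\ell-B^Tp_\ell),\\
q_\ell=(Q+\alpha\,\partial G)^{-1}\big(Qp_\ell+\alpha B(2v_\ell-u_\ell)\big),\\
x_{\ell+1}=x_\ell+\lambda(w_\ell-x_\ell),\qquad w_\ell=(v_\ell,q_\ell).
\end{cases} \tag{2.1}
$$

We call the iteration *damped* if $\lambda<2$. For $\lambda=1$ and $Q$ a multiple of $I$, this is the Chambolle–Pock method [7]. We recall two other special cases; such equivalences are discussed in [6, 22].

For $B=Q=I$, let $\Phi(p)=F^*(-p)$, where $F^*$ is the convex conjugate. In the variable $\zeta_\ell=p_\ell-\alpha u_\ell$, iteration (2.1) reads

$$
\pi_\ell=\operatorname{prox}_{\alpha\Phi}(\zeta_\ell),\qquad
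\zeta_{\ell+1}=\zeta_\ell+\lambda\big(\operatorname{prox}_{\alpha G}(2\pi_\ell-\zeta_\ell)-\pi_\ell\big), \tag{2.2}
$$

with $\pi_\ell=\zeta_\ell+\alpha v_\ell$. This is the relaxed Douglas–Rachford method for minimizing $D=\Phi+G$.

For $G(p)=g^Tp$, $\lambda=2$ and $Q=BB^T+\alpha^2I$, we obtain HSS. Indeed, given an HSS iterate $(\tilde u,\tilde p)$, define $(u,p)$ by

$$
\alpha p=\alpha\tilde p+B\tilde u-g,\qquad \alpha u-B^Tp=\alpha\tilde u-B^T\tilde p.
$$

The Hermitian half-step then produces $(v,p)$, and the skew-Hermitian half-step is

$$
\alpha\tilde u^++B^T\tilde p^+=\alpha(2v-u)+B^Tp,\qquad
\alpha\tilde p^+-B\tilde u^+=\alpha p-g.
$$

Eliminating $\tilde u^+$ gives $\tilde p^+=q$, and then $p^+=2q-p$ and $u^+=2v-u$. Any other choice of $Q$ replaces the solve with $BB^T+\alpha^2I$ by one preconditioned Richardson step started at $p$.

We write $|\cdot|$ for the Euclidean norm and put $K=Q-BB^T$. As in [15], errors are measured in the seminorm

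$$
\|(u,p)\|^2=\alpha|u|^2-2p^TBu+\frac1\alpha|p|_Q^2
=\frac1\alpha\left(|\alpha u-B^Tp|^2+|p|_K^2\right),
$$

with associated bilinear form $\langle\cdot,\cdot\rangle$. We identify $u$ with $(u,0)$ and $p$ with $(0,p)$, so that $\|u\|^2=\alpha|u|^2$ and $\|p\|^2=|p|_Q^2/\alpha$. The distance from $x$ to the solution set in this seminorm is denoted by $\operatorname{dist}(x)$. Finally, let

$$
d_\ell=x_\ell-x_{\ell+1},\qquad y_\ell=\tfrac12(x_\ell+x_{\ell+1}),\qquad b_\ell=y_\ell-w_\ell. \tag{2.3}
$$

Then $\langle d_\ell,y_\ell-x\rangle=\frac12\|x_\ell-x\|^2-\frac12\|x_{\ell+1}-x\|^2$ for every $x$. For iteration (2.1) we have $b_\ell=\theta d_\ell$, where $\theta=\frac1\lambda-\frac12\in[0,\frac12]$.

The next two lemmas are standard; see [8] for the first.

**LEMMA 2.1.** *For all $x=(u,p)\in\operatorname{dom}F\times\operatorname{dom}G$,*

$$
\lambda\Big(\mathcal L(v_\ell,p)-\mathcal L(u,q_\ell)+\frac\mu2|u-v_\ell|^2\Big)+\theta\|d_\ell\|^2
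\le\langle d_\ell,y_\ell-x\rangle. \tag{2.4}
$$

*In particular, $\|x_\ell-x_\star\|$ is nonincreasing for every solution $x_\star$.*

PROOF. The first two lines of (2.1) say that

$$
\alpha(u_\ell-v_\ell)-B^T(p_\ell-q_\ell)\in\partial F(v_\ell)+B^Tq_\ell,
$$

$$
\alpha^{-1}Q(p_\ell-q_\ell)-B(u_\ell-v_\ell)\in\partial G(q_\ell)-Bv_\ell.
$$

The subgradient inequalities for $\mathcal L(\cdot,q_\ell)$ and $-\mathcal L(v_\ell,\cdot)$ therefore bound the expression in parentheses in (2.4) by $\langle x_\ell-w_\ell,w_\ell-x\rangle$. Now use $\lambda(x_\ell-w_\ell)=d_\ell$ and $w_\ell=y_\ell-\theta d_\ell$. For $x=x_\star$ the left-hand side of (2.4) is nonnegative. ∎

**LEMMA 2.2.** *For every solution $x_\star=(u_\star,p_\star)$, both $\|v_\ell-u_\star\|$ and $\|q_\ell-p_\star\|$ are at most $\|x_\ell-x_\star\|$.*

PROOF. Let $u,p,v,q$ denote the errors, and put $a=\alpha u-B^Tp-\alpha v$. Monotonicity of $\partial F$ gives $a^Tv\ge0$. Hence both $|\alpha v|$ and $|\alpha v-a|$ are at most $|\alpha u-B^Tp|$, which proves the first bound. Monotonicity of $\partial G$ gives

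$$
|q|_Q^2\le q^T\big(Kp+B(\alpha v-a)\big)
\le|q|_Q\big(|p|_K^2+|\alpha v-a|^2\big)^{1/2},
$$

which proves the second. ∎

Thus $\operatorname{dist}(x_\ell)$ controls the errors of $v_\ell$ and $q_\ell$, even when the seminorm is degenerate.

## 3 Analysis of the damped iteration.

The linear case suggests what to look for. If $Au+B^Tp=\nu u$ and $-Bu=\nu p$, then $u^*Au=\nu|u|^2+\bar\nu|p|^2$. For nonreal $\nu$ this forces $|u|=|p|$, and so $\operatorname{Re}\nu\ge\mu/2$; see [5]. An oscillation of $p$ is thus always shared with $u$, where it is damped.

We obtain a nonlinear version of this fact by comparing $q_\ell$ with an exponentially weighted average of its past. The averages appear only in the proof. Using convexity between present and past iterates in this way is the idea behind the multipliers of Zames and Falb [27], which were brought to optimization in [16].

The first three lemmas use only the following assumptions. The function $\mathcal L$ is convex–concave and finite on a product $U_0\times P_0$ of convex sets. It has a saddle point at the origin, with $\mathcal L(0,0)=0$. For some $\beta\in(0,1]$ we have $\mathcal L(u,0)\ge4\beta\|u\|^2$ on $U_0$. Finally, with the notation (2.3), the sequences $x_\ell$ and $w_\ell\in U_0\times P_0$ satisfy

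$$
\mathcal L(v_\ell,p)-\mathcal L(u,q_\ell)+4\beta\|u-v_\ell\|^2+6\beta\|b_\ell\|^2+\eta_\ell
\le\langle d_\ell,y_\ell-u-p\rangle \tag{3.1}
$$

for all $(u,p)\in U_0\times P_0$, with numbers $\eta_\ell\ge0$. We put

$$
R=\|x_0\|,\qquad t_\ell=v_\ell+b_\ell=y_\ell-q_\ell.
$$

Let $\mathcal C$ be the set of all $(q,d,t,e)\in P_0\times\mathbb R^{n+m}\times\mathbb R^{n+m}\times\mathbb R$ such that

$$
\mathcal L(u,q)\ge\langle d,u\rangle+2\beta\|u-t\|^2-e\qquad\text{for all }u\in U_0. \tag{3.2}
$$

This set is convex, because $\mathcal L$ is concave in $q$.

**LEMMA 3.1.** *Every element of $\mathcal C$ satisfies $e\ge2\beta\|t\|^2$. If moreover $d=\beta(t-z)$, then*

$$
D(q)\le e+\frac\beta2\big(\|z\|^2-\|t\|^2\big). \tag{3.3}
$$

*There are numbers $e_\ell$ such that $\xi_\ell=(q_\ell,d_\ell,t_\ell,e_\ell)\in\mathcal C$ and*

$$
\mathcal L(v_\ell,p)+e_\ell+2\beta\|b_\ell\|^2+\eta_\ell\le\langle d_\ell,y_\ell-p\rangle
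\qquad\text{for all }p\in P_0. \tag{3.4}
$$

PROOF. The first claim follows from (3.2) with $u=0$, since $\mathcal L(0,q)\le0$. Minimizing the right-hand side of (3.2) gives

$$
D(q)\le e-\langle d,t\rangle+\frac{\|d\|^2}{8\beta}
=e+\frac\beta2\big(\|z\|^2-\|t\|^2\big)-\frac{3\beta}8\|z-t\|^2.
$$

For the last claim, let

$$
e_\ell=\sup_{u\in U_0}\big\{\langle d_\ell,u\rangle+2\beta\|u-t_\ell\|^2-\mathcal L(u,q_\ell)\big\}.
$$

Since $\|u-t_\ell\|^2\le2\|u-v_\ell\|^2+2\|b_\ell\|^2$, inequality (3.1) shows that $e_\ell$ is finite and satisfies (3.4). ∎

We now define the averages $\hat\xi_\ell=(\hat q_\ell,\hat d_\ell,\hat t_\ell,\hat e_\ell)$ and their midpoints $\bar\xi_\ell=(\bar q_\ell,\bar d_\ell,\bar t_\ell,\bar e_\ell)$ by

$$
\hat\xi_0=\Big(0,\,-\beta x_0,\,0,\,\frac{\beta R^2}8\Big),\qquad
\hat\xi_{\ell+1}-\hat\xi_\ell=\beta(\xi_\ell-\bar\xi_\ell),\qquad
\bar\xi_\ell=\tfrac12(\hat\xi_\ell+\hat\xi_{\ell+1}). \tag{3.5}
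$$

The bound $\mathcal L(u,0)\ge4\beta\|u\|^2$ shows that $\hat\xi_0\in\mathcal C$. Since

$$
\hat\xi_{\ell+1}=\frac{(2-\beta)\hat\xi_\ell+2\beta\xi_\ell}{2+\beta},
$$

all $\hat\xi_\ell$ and $\bar\xi_\ell$ belong to $\mathcal C$. Put

$$
z_\ell=x_\ell-\hat q_\ell,\qquad r_\ell=q_\ell-\bar q_\ell,\qquad
W_\ell=\frac12\|z_\ell\|^2-\frac12\|\hat t_\ell\|^2+\frac{\hat e_\ell}\beta.
$$

The following lemma is the main step. It shows that oscillation of the dual variable, measured by $r_\ell$, makes $W_\ell$ decrease.

**LEMMA 3.2.** *For all $\ell\ge0$ we have $\hat d_\ell=\beta(\hat t_\ell-z_\ell)$, and*

$$
\|z_\ell\|^2\le2W_\ell,\qquad D(\hat q_\ell)\le\beta W_\ell,\qquad
W_{\ell+1}\le W_\ell-\frac\beta2\|r_\ell\|^2.
$$

PROOF. Let $n_\ell=\hat d_\ell-\beta(\hat t_\ell+\hat q_\ell-x_\ell)$. Then $n_0=0$. From (3.5) and $t_\ell+q_\ell=y_\ell$ we get $n_{\ell+1}-n_\ell=-\frac\beta2(n_\ell+n_{\ell+1})$. Hence $n_\ell=0$ for all $\ell$, and the first two inequalities follow from Lemma 3.1.

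For the third, we drop the index $\ell$ and put $s=t-\bar t$. Then

$$
\bar d=-\beta(s+r),\qquad v=t-b,\qquad v-\bar t=s-b,\qquad y-\bar q=t+r.
$$

We bound $\mathcal L(v,\bar q)$ from below by (3.2), applied to $\bar\xi$, and from above by (3.4). This gives

$$
e-\bar e-\langle d,t+r\rangle
\le\beta\langle s+r,t-b\rangle-2\beta\|s-b\|^2-2\beta\|b\|^2. \tag{3.6}
$$

The increment of $z$ is $-d-\beta r$, and its midpoint is $t+r$. The increment of $\hat t$ is $\beta s$, and its midpoint is $t-s$. Therefore

$$
W_{\ell+1}-W_\ell=-\langle d+\beta r,t+r\rangle-\beta\langle s,t-s\rangle+e-\bar e.
$$

When (3.6) is inserted, all terms containing $t$ cancel, and we are left with

$$
\frac{W_{\ell+1}-W_\ell}\beta
\le\langle s,s-b\rangle-\langle r,b\rangle-\|r\|^2-2\|s-b\|^2-2\|b\|^2.
$$

The result follows from $\langle s,s-b\rangle\le\frac32\|s-b\|^2+\frac12\|b\|^2$ and $-\langle r,b\rangle\le\frac12\|r\|^2+\frac12\|b\|^2$. ∎

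**LEMMA 3.3.** *With all sums taken over $\ell\ge0$,*

$$
\beta\sum\|t_\ell\|^2\le\frac{R^2}4,\qquad
\beta\sum\|r_\ell\|^2\le\frac{5R^2}4,\qquad
\sum D(\bar q_\ell)\le2R^2. \tag{3.7}
$$

*If $\eta_\ell\ge\beta\|d_\ell\|^2$ for all $\ell$, then $W_\ell\le3R^2/(\beta\ell)$ for all $\ell\ge1$.*

PROOF. Summing (3.4) with $p=0$ gives $\sum(e_\ell+\eta_\ell)\le R^2/2$. Together with $e_\ell\ge2\beta\|t_\ell\|^2$, this proves the first bound. The second follows from Lemma 3.2 and $W_0=\frac58R^2$.

By (3.5) and $\hat e_\ell\ge0$,

$$
\sum_{\ell\ge1}\hat e_\ell\le\sum\bar e_\ell\le\sum e_\ell+\frac{\hat e_0}\beta\le\frac58R^2.
$$

Applied to $\bar\xi_\ell$, inequality (3.3) gives $D(\bar q_\ell)\le\bar e_\ell+\frac\beta2\|t_\ell+r_\ell\|^2$. The third bound now follows from Minkowski's inequality, since $\frac58+\frac18(1+\sqrt5)^2<2$.

If $\eta_\ell\ge\beta\|d_\ell\|^2$, then $\beta\sum\|d_\ell\|^2\le R^2/2$. Since $z_{\ell+1}=t_\ell+(1-\frac\beta2)r_\ell-\frac12d_\ell$, we obtain

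$$
\Big(\beta\sum_{\ell\ge1}\|z_\ell\|^2\Big)^{1/2}
\le\Big(\frac12+\frac{\sqrt5}2+\frac1{2\sqrt2}\Big)R\le2R.
$$

Hence $\beta\sum_{\ell\ge1}W_\ell\le2R^2+\frac58R^2$. As $W_\ell$ is nonincreasing, the last claim follows. ∎

We return to problem (1.1). The first theorem needs no growth condition. It says that every iterate is close to a pair $(u_\star,\hat p)$ with a small dual gap.

**THEOREM 3.4.** *Let $1\le\lambda<2$, $\beta=\frac1{10}\min(\mu/\alpha,\,2-\lambda)$ and $R=\operatorname{dist}(x_0)$. For every $\ell\ge1$ there is a vector $\hat p$ such that the iterates of (2.1) satisfy*

$$
\|x_\ell-(u_\star,\hat p)\|^2\le\frac{6R^2}{\beta\ell},\qquad
D(\hat p)-D_\star\le\frac{3R^2}\ell. \tag{3.8}
$$

*Moreover, $\alpha|v_\ell-u_\star|^2\le14R^2/(\beta\ell)$.*

PROOF. Move the origin to a solution $x_\star$ nearest to $x_0$, and consider the function $\lambda(\mathcal L-\mathcal L(x_\star))$. We have $4\beta\alpha\le\mu/2$ and

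$$
6\beta\theta^2+\beta\le\frac52\beta\le\frac{2-\lambda}4\le\theta.
$$

By Lemma 2.1 and strong convexity, the assumptions of this section hold with $\eta_\ell=\beta\|d_\ell\|^2$. Lemmas 3.2 and 3.3 give (3.8) with $\hat p=p_\star+\hat q_\ell$.

Let $\hat v$ minimize $\mathcal L(u,\hat p)+\frac\alpha2|u-u_\star|^2$. Comparing with $u=u_\star$ gives $\frac\alpha2|\hat v-u_\star|^2\le D(\hat p)-D_\star$. Since $(\alpha I+\partial F)^{-1}$ has Lipschitz constant at most $1/\alpha$, we also have $\sqrt\alpha\,|v_\ell-\hat v|\le\|x_\ell-(u_\star,\hat p)\|$. Thus $\alpha|v_\ell-u_\star|^2\le12(1+\beta)R^2/(\beta\ell)$. ∎

For the Douglas–Rachford method, the general estimates of [10] under strong convexity give $o(\ell^{-1/2})$ for the squared error of the last iterate. Theorem 3.4 gives $O(\ell^{-1})$ for every step size.

Let $N(\alpha)$ be the smallest integer $N\ge1$ such that $\operatorname{dist}(x_N)\le\frac12\operatorname{dist}(x_0)$ for all $x_0$ with $\sqrt\alpha\operatorname{dist}(x_0)\le\delta$. For these initial guesses,

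$$
\operatorname{dist}(x_\ell)\le2^{-\lfloor\ell/N(\alpha)\rfloor}\operatorname{dist}(x_0).
$$

If $\delta=\infty$, there is no restriction on $x_0$.

**THEOREM 3.5.** *Let $1\le\lambda<2$, and let $\sigma\in(0,\infty)$ be the largest constant for which (1.2) holds. Then for every $\alpha>0$,*

$$
\frac1{8\alpha\sigma}\le N(\alpha)\le
\left\lceil\frac{48}{\alpha\sigma}+480\max\Big(\frac\alpha\mu,\frac1{2-\lambda}\Big)\right\rceil. \tag{3.9}
$$

PROOF. Let $\ell\ge48/\beta+48/(\alpha\sigma)$, and take $\hat p$ from Theorem 3.4. Then $D(\hat p)-D_\star\le\sigma\delta^2/16$.

We claim that $\operatorname{dist}_Q(\hat p,P_\star)\le\delta$. Otherwise the segment from $\hat p$ to its projection on $P_\star$ would contain a point at distance exactly $\delta$. By convexity of $D$, that point would violate (1.2). So (1.2) applies to $\hat p$, and

$$
\operatorname{dist}(x_\ell)^2
\le2\|x_\ell-(u_\star,\hat p)\|^2+\frac4{\alpha\sigma}\big(D(\hat p)-D_\star\big)
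\le\frac{12R^2}\ell\Big(\frac1\beta+\frac1{\alpha\sigma}\Big)\le\frac{R^2}4.
$$

For the lower bound, take $p\in\operatorname{dom}G$ with $\operatorname{dist}_Q(p,P_\star)\le\delta$, and start from $x_0=(u_\star,p)$. We have $\mathcal L(v_\ell,p)\ge-D(p)$ and $\mathcal L(u_\star,q_\ell)\le-D_\star$. Summing (2.4) with $x=x_0$ therefore gives

$$
\|x_N-x_0\|^2\le4N\big(D(p)-D_\star\big).
$$

For $N=N(\alpha)$, the left-hand side is at least $\frac14\operatorname{dist}(x_0)^2=\operatorname{dist}_Q(p,P_\star)^2/(4\alpha)$. Thus (1.2) holds with the constant $1/(8\alpha N)$, which cannot exceed $\sigma$. ∎

**COROLLARY 3.6.** *Under the assumptions of Theorem 3.5, the parameter $\alpha^*=\sqrt{\mu/\sigma}$ gives*

$$
N(\alpha^*)\le\left\lceil528\max\Big(\sqrt\kappa,\frac1{2-\lambda}\Big)\right\rceil.
$$

*For $\alpha\le\alpha^*$, the ratio of $N(\alpha)$ to $1+1/(\alpha\sigma)$ lies between two positive constants that depend only on $\lambda$. For any $\mu$ and $\sigma$ there are problems with $N(\alpha)\ge\sqrt\kappa/6$ for every $\alpha$.*

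PROOF. The first two statements follow from (3.9). For the third, take any problem with these constants. Append to $u$ a scalar unknown $u'$ that contributes $\mu u'^2/2$ to $F$ and a zero column to $B$. This does not change $D$. Each step multiplies $u'$ by $1-\lambda\mu/(\alpha+\mu)$, so $N(\alpha)\ge\alpha/(4\mu)$. Together with (3.9), this gives $N(\alpha)^2\ge\kappa/32$. ∎

The order $\sqrt\kappa$ is also optimal among methods whose iterates lie in the span generated by products with $B$ and $B^T$. Indeed, for $F=\frac\mu2|u|^2$, $Q=I$ and linear $G$, the Hessian of $D$ can be any symmetric matrix with spectrum in $[\sigma,1/\mu]$. The classical lower bound for Krylov methods [21, Section 2.1.4] then applies.

The case $B=Q=I$ can be stated without reference to saddle points.

**COROLLARY 3.7.** *Let $\Phi$ be convex with an $L$-Lipschitz gradient, and let $G$ be closed, proper and convex. Suppose that $\Phi+G$ has minimizers and satisfies (1.2) with $Q=I$ and $\delta=\infty$. Then the Douglas–Rachford method (2.2), with $\lambda=1$ and $\alpha=1/\sqrt{L\sigma}$, halves the distance to its set of fixed points at least once every $\lceil528\max(1,\sqrt{L/\sigma})\rceil$ steps.*

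PROOF. The function $F(u)=\Phi^*(-u)$ is strongly convex with $\mu=1/L$, and $\|(u,p)\|^2=|p-\alpha u|^2/\alpha$. Apply the upper bound in (3.9), whose proof does not require $\sigma$ to be the largest constant. ∎

No argument based on monotonicity alone can give these results. In the following example we identify $\mathbb R^2$ with $\mathbb C$.

**PROPOSITION 3.8.** *Let $u,p\in\mathbb C$, $F=\frac12|u|^2$, $Q=1$, $\lambda=1$ and $B=\kappa^{-1/2}$ with $\kappa\ge8$. Replace $\partial G$ by multiplication with a number $c$ satisfying $\operatorname{Re}c\ge0$, so that the dual operator $c+B^2$ is strongly monotone with constant $1/\kappa$. For every $\alpha$ there is such a $c$ with $N(\alpha)\ge\kappa^{2/3}/8$.*

PROOF. Put $\varepsilon=\kappa^{-1/3}$ and $a=1/\alpha$. If $a\ge\varepsilon$, take $c=0$ and use (3.9).

Let $a<\varepsilon$. Substitution in (2.1) shows that $1/(1+\omega)$ is an eigenvalue of the iteration if

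$$
\alpha c=\omega-\varepsilon^3\,\frac{1-\omega^2}{a-\omega}
=\omega-\varepsilon^3\Big(\frac{1-a^2}{a-\omega}+a+\omega\Big).
$$

For $\omega=2\varepsilon^2+i\varepsilon$, the real part of this expression is at least $2\varepsilon^2-\varepsilon^3(\varepsilon^{-1}+\varepsilon+2\varepsilon^2)>0$. Since $|1+\omega|^2\le1+6\varepsilon^2$, halving the corresponding eigenvector takes at least $\log4/(6\varepsilon^2)$ steps. ∎

## 4 The undamped iteration and inexact solves.

For $\lambda=2$ the bounds (3.7) still hold, but they only control the midpoints of consecutive iterates. An error that changes sign at each step needs a separate estimate. In this section $\delta=\infty$, and $C$ denotes absolute constants.

**THEOREM 4.1.** *Let $\lambda=2$ and $G(p)=g^Tp$, and let $F$ have an $L$-Lipschitz gradient. Suppose that $\gamma_1Q\preceq BB^T\preceq\gamma_2Q$ with $0<\gamma_1\le\gamma_2<1$. Then*

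$$
N(\alpha)\le C\left(\frac\alpha\mu+\frac L{\alpha\gamma_1}+\frac L{\alpha(1-\gamma_2)}\right). \tag{4.1}
$$

PROOF. The function $D$ is strongly convex in the $Q$-norm, with constant $\gamma_1/L$. So the solution is unique, and we move the origin there. Put $R=\|x_0\|$ and $\vartheta=(1-\gamma_2)^{-1/2}$, and let $a_\ell$ be the gradient of $\mathcal L(\cdot,p_\star)$ at $v_\ell$.

The assumptions of Section 3 hold for $2(\mathcal L-\mathcal L(x_\star))$, with $b_\ell=0$, $\eta_\ell=0$ and $\beta=\frac1{10}\min(\mu/\alpha,1)$. Since $t_\ell=v_\ell$ and $q_\ell=r_\ell+\bar q_\ell$, the bounds (3.7) give

$$
\sum\Big(\alpha|v_\ell|^2+\frac1\alpha|q_\ell|_Q^2\Big)
\le C\Big(1+\frac\alpha\mu+\frac L{\alpha\gamma_1}\Big)R^2. \tag{4.2}
$$

The Lipschitz condition gives $|a_\ell|^2\le2L(\mathcal L(v_\ell,p_\star)-\mathcal L(x_\star))$. Hence $\sum|a_\ell|^2\le LR^2/2$ by (2.4).

The errors satisfy

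$$
\alpha u_\ell-B^Tp_\ell=\alpha v_\ell+a_\ell,\qquad
Q(q_\ell-p_\ell)=Q(p_{\ell+1}-q_\ell)=\alpha Bu_{\ell+1},\qquad
u_{\ell+1}=2v_\ell-u_\ell.
$$

Eliminating $u_\ell$, we find for $\ell\ge1$ that

$$
Kp_\ell=Qq_\ell-\alpha Bv_\ell+Ba_\ell=Qq_{\ell-1}+\alpha Bv_\ell+Ba_\ell.
$$

We average these two expressions, multiply by $p_\ell^T$ and sum. Since $p_\ell+p_{\ell+1}=2q_\ell$, the result is

$$
\sum_{\ell=1}^j|p_\ell|_K^2
=\sum_{\ell=0}^{j-1}|q_\ell|_Q^2+\frac12p_j^TQq_j-\frac12p_0^TQq_0+\sum_{\ell=1}^ja_\ell^TB^Tp_\ell.
$$

We have $|B^Tp|\le|p|_Q\le\vartheta|p|_K$. By Lemmas 2.1 and 2.2, both $|p_\ell|_K$ and $|q_\ell|_Q$ are at most $\sqrt\alpha R$. Young's inequality now gives

$$
\sum_{\ell\ge1}|p_\ell|_K^2\le2\sum|q_\ell|_Q^2+2\vartheta\alpha R^2+\frac12\vartheta^2LR^2. \tag{4.3}
$$

Finally, $\alpha\|x_\ell\|^2=|\alpha v_\ell+a_\ell|^2+|p_\ell|_K^2$, and $1\le\vartheta\le\frac12(\alpha/\mu+L\vartheta^2/\alpha)$. By (4.2) and (4.3), the sum $\sum_{\ell\ge1}\|x_\ell\|^2$ is at most $R^2$ times an expression of the form (4.1). As $\|x_\ell\|$ is nonincreasing, the theorem follows. ∎

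**COROLLARY 4.2.** *Let $F$, $G$ and $\lambda$ be as in Theorem 4.1, and let $k_{\min}^2I\preceq BB^T\preceq k_{\max}^2I$ with $k_{\min}>0$.*

*(i) The exact HSS iteration, $Q=BB^T+\alpha^2I$, satisfies*

$$
N(\alpha)\le C\left(\frac\alpha\mu+\frac{L\alpha}{k_{\min}^2}+\frac{Lk_{\max}^2}{\alpha^3}\right).
$$

*(ii) If $2BB^T\preceq Q\preceq\chi BB^T$ and $\alpha=\sqrt{\mu L\chi}$, then $N(\alpha)\le C\sqrt{\chi L/\mu}$.*

PROOF. In (i), take $1/\gamma_1=1+\alpha^2/k_{\min}^2$ and $1/(1-\gamma_2)=1+k_{\max}^2/\alpha^2$. The remaining term $L/\alpha$ is at most the geometric mean of the last two terms displayed. In (ii), take $\gamma_1=1/\chi$ and $\gamma_2=\frac12$. ∎

For $\mu=L=1$, the bound in (i) is smallest when $\alpha$ is of order $\sqrt{k_{\max}\min(1,k_{\min})}$. This reproduces, up to constants, both optimal parameters in [3, Theorems 3.8 and 3.12].

More generally, consider a diffusion problem in div-grad form, with $k_{\max}=O(h^{-1})$ and $k_{\min}$ bounded below. Let $F(u)=\sum_jF_j(u_j)$, where the local energies $F_j$ are $\mu$-strongly convex and have $L$-Lipschitz gradients. They may vary arbitrarily from cell to cell. For fixed $\mu$ and $L$, Corollary 4.2 gives the bounds in Table 4.1.

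| Inner solver | $\alpha$ | Steps to halve the error |
|---|---|---|
| Exact, $Q=BB^T+\alpha^2I$ | of order $h^{-1/2}$ | $O(h^{-1/2})$ |
| One Richardson step, $Q=2k_{\max}^2I$ | of order $h^{-1}$ | $O(h^{-1})$ |
| $Q\succeq2BB^T$, spectrally equivalent to $BB^T$ | of order $1$ | $O(1)$ |

Table 4.1: Proved bounds for the undamped iteration applied to nonlinear diffusion.

By Theorem 3.5, the bound in the second row also holds for the damped iteration with an arbitrary convex $G$. For an obstacle problem, the second line of (2.1) is then a pointwise projection.

The first half-step can be inexact as well. Recall that $a\in\partial_\epsilon F(v)$ means $F(u)\ge F(v)+a^T(u-v)-\epsilon$ for all $u$. We use a relative error criterion of the type introduced in [24].

**THEOREM 4.3.** *Let $\lambda=1$ and $Q\succeq2BB^T$, and let (1.2) hold with $\delta=\infty$. In (2.1), let $v_\ell$ be any vector such that*

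$$
\alpha(u_\ell-v_\ell)-B^Tp_\ell\in\partial_{\epsilon}F(v_\ell),\qquad
\epsilon=\frac\alpha{16}|u_\ell-v_\ell|^2. \tag{4.4}
$$

*Then $N(\alpha)\le C\big(1+\alpha/\mu+1/(\alpha\sigma)\big)$.*

PROOF. Let $a$ be the vector in (4.4). Apply the definition of $\partial_\epsilon F$ at the point $(u+v_\ell)/2$ and use strong convexity. This gives

$$
F(u)\ge F(v_\ell)+a^T(u-v_\ell)+\frac\mu4|u-v_\ell|^2-2\epsilon.
$$

Since $Q\succeq2BB^T$, we have $\|d_\ell\|^2\ge\frac\alpha2|u_\ell-v_\ell|^2$, and so $2\epsilon\le\frac14\|d_\ell\|^2$. Thus (2.4) holds with $\mu/2$ replaced by $\mu/4$ and $\theta\|d_\ell\|^2$ replaced by $\frac14\|d_\ell\|^2$.

As $b_\ell=d_\ell/2$, this implies (3.1) with $\beta=\frac1{16}\min(1,\mu/\alpha)$ and $\eta_\ell=\beta\|d_\ell\|^2$. Lemmas 3.2 and 3.3 give (3.8), and we conclude as in Theorem 3.5. ∎

For example, let $F=F_0+F_1$, with both terms convex and $\nabla F_1$ Lipschitz with constant $L$. The explicit step of Condat and Vũ [9, 25],

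$$
v_\ell=(\alpha I+\partial F_0)^{-1}\big(\alpha u_\ell-\nabla F_1(u_\ell)-B^Tp_\ell\big),
$$

satisfies the inclusion in (4.4) with $\epsilon=\frac L2|u_\ell-v_\ell|^2$. With $\alpha=\max(8L,\sqrt{\mu/\sigma})$, it therefore halves the error in $O(1+L/\mu+\sqrt\kappa)$ steps.

For $F_0=0$, full-rank equality constraints and $Q=2k_{\max}^2I$, this bound is

$$
O\Big(\frac L\mu+\sqrt{\frac L\mu}\,\frac{k_{\max}}{k_{\min}}\Big).
$$

The bound recorded in [23, Table 1] for comparable explicit methods without acceleration is $O(L/\mu+k_{\max}^2/k_{\min}^2)$.

## 5 Conclusions.

The square-root gain that Fourier analysis reveals for the Poisson equation does not depend on linearity, smoothness or constant coefficients. For the damped iteration it follows from strong convexity of $F$ and quadratic growth of the dual function. The parameter $\sqrt{\mu/\sigma}$ balances the decay of oscillations, which takes about $\alpha/\mu$ steps, against progress in the dual variable, which takes about $1/(\alpha\sigma)$ steps.

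Our constants are far from sharp. The term $\alpha/\mu$ is necessary in the worst case, but a particular problem may profit from a larger shift. The undamped iteration has been treated only for equality constraints and smooth $F$, and Krylov acceleration has not been analyzed. The choice of $\alpha$ also requires an estimate of $\sigma$, and it would be useful to obtain one from the iterates.
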